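# EXACT MIXING CONDITIONS FOR THE ALMOST SURE GAUSSIAN APPROXIMATION OF QUANTILE PROCESSES UNDER ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

For a strictly stationary sequence with a continuous marginal and summable absolute regularity coefficients, we prove that the uniform empirical and quantile processes can be approximated, uniformly and almost surely, by copies of their Gaussian limit. We then fix a marginal that satisfies the Csörgő–Révész condition and whose density-quantile function has power-type tails. We determine exactly which bounds $b_k$ on the coefficients guarantee such an approximation of the normed quantile process on $[1/(n+1),n/(n+1)]$. The condition is $\sum b_k<\infty$ for the uniform law and $\sum k^{-2/3}b_k^{1/3}<\infty$ for the Cauchy law. No polynomial rate serves for all these marginals. The counterexamples are built from moving minima of a Poisson process.

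KEY WORDS: absolute regularity, quantile process, strong approximation, series test, prediction interval.

## 1. INTRODUCTION

The purpose of this paper is to find how far the mixing hypothesis in the almost sure Gaussian approximation of the quantile process can be weakened. Fotopoulos, Cho and Ahn (1992, Theorem 2) state this approximation for absolute regularity coefficients $\beta(k)=O(k^{-q})$, $q>8$, and a density bounded away from zero. They apply it to prediction intervals, which they simulate with Cauchy data, although the Cauchy density is not bounded away from zero. We obtain the exact mixing condition for their class of marginals, for the Cauchy law, and for a whole scale of tails.

Let $\{X_i;i\in\mathbf Z\}$ be strictly stationary with continuous distribution function $F$. Put $U_i=F(X_i)$. Let $F_n$ and $E_n$ be the empirical distribution functions of $X_1,\dots,X_n$ and $U_1,\dots,U_n$. With left continuous inverses, set

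$$S_n(t)=n(E_n(t)-t),\qquad \alpha_n(t)=n^{-1/2}S_n(t),\qquad A_n(t)=n^{1/2}(E_n^{-1}(t)-t).$$

When $F$ has a density $f$, put $h=f\circ F^{-1}$ and

$$\rho_n(t)=n^{1/2}h(t)\big(F_n^{-1}(t)-F^{-1}(t)\big),\qquad \mathcal T_n=[1/(n+1),\,n/(n+1)].$$

For independent observations, the condition of Csörgő and Révész (1978) yields Brownian bridges $B_n$ with

$$\sup_{t\in\mathcal T_n}|\rho_n(t)+B_n(t)|\to0\quad\text{a.s.;}\tag{1.1}$$

see Csörgő and Horváth (1993, Chapter 6).

Under dependence, Fotopoulos and Ahn (1994) and Yu (1996) obtained almost sure approximations of quantile processes at polynomial strong mixing rates. Csörgő and Yu (1996) studied approximations in probability. For the empirical process, weak convergence holds when $\sum\beta(k)<\infty$ (Rio, 1998). The closest almost sure result known to us is that of Dedecker, Merlevède and Rio (2013). They assume the rate $O(k^{-1-\varepsilon})$, for a weaker coefficient, and obtain a Kiefer process with a polynomial error. It is well known that summability cannot be dropped even from the central limit theorem (Doukhan, Massart and Rio, 1994).

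We first reach the endpoint $\sum\beta(k)<\infty$ for $\alpha_n$ and $A_n$. As in the theorem of Fotopoulos, Cho and Ahn, only the law of each $B_n$ is prescribed; we claim neither a Kiefer process nor a rate. We then show that for $\rho_n$ summability is not enough in general, even with normal marginals, and we find the series test that replaces it.

Throughout, $\|\cdot\|$ is the supremum norm, $x\wedge y=\min(x,y)$, and $|I|$ is the length of an interval $I=(s,t]$. The letters $c,C$ denote positive constants that may change from line to line. The probability space is enlarged by independent random variables when necessary.

## 2. STATEMENT OF RESULTS

The coefficient $\beta(k)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. We put $\beta(0)=1$. If $\sum\beta(k)<\infty$, the series

$$\Gamma(s,t)=\sum_{k\in\mathbf Z}\operatorname{Cov}(1\{U_0\le s\},1\{U_k\le t\})$$

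converges absolutely. A continuous centered Gaussian process on $[0,1]$ with this covariance will be called a $\Gamma$-bridge.

**THEOREM 1.** If $F$ is continuous and $\sum\beta(k)<\infty$, there are $\Gamma$-bridges $B_n$ such that, with probability one,

$$\|\alpha_n-B_n\|\to0,\qquad \|A_n+B_n\|\to0,\qquad \|B_n\|=O((\log\log n)^{1/2}).$$

For $\rho_n$ we use two conditions, the first of which is that of Csörgő and Révész.

$H_1$: The support of $F$ is an interval, in whose interior $F$ is twice differentiable and $f>0$, and $\sup_{0<t<1}t(1-t)|h'(t)|/h(t)<\infty$.

$H_2$: There are real numbers $\kappa_0,\kappa_1$ such that

$$c(t/u)^{\kappa_0}\le h(t)/h(u)\le C(t/u)^{\kappa_0}\qquad(0<t^2\le u\le t\le1/2),$$

and the same holds for $h(1-\cdot)$ with $\kappa_1$.

Condition $H_2$ holds when $h$ is, in each tail, of the order of a power times a power of the logarithm. By iteration, its inequalities extend to $t^m\le u\le t$ for any fixed $m$.

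Let $b_k\downarrow0$. Put $\psi_\kappa(0)=0$ and, for $x>0$,

$$\psi_\kappa(x)=\begin{cases}x,&0\le\kappa<1,\\ x\log^2(e+1/x),&\kappa=1,\\ x^{1/(2\kappa-1)},&\kappa>1.\end{cases}$$

The mixing condition attached to a tail of index $\kappa$ is as follows, with $e^{-\infty}=0$.

$M(\kappa)$ for $\kappa\ge0$: $\quad\sum_k k^{-1}\psi_\kappa(kb_k)<\infty$.

$M(\kappa)$ for $\kappa<0$: $\quad\sum_k k^{-1}\exp\{-\varepsilon/(kb_k^{1/q})\}<\infty$ for every $\varepsilon>0$, where $q=1-2\kappa$.

By monotonicity, one may equivalently drop the factor $k^{-1}$ and sum over $k=2^i$. Each $M(\kappa)$ implies $\sum b_k<\infty$.

**THEOREM 2.** Assume $H_1$ and $H_2$. Let $\beta(k)\le b_k$, where $(b_k)$ satisfies $M(\kappa_0)$ and $M(\kappa_1)$. Then

$$\sup_{t\in\mathcal T_n}|\rho_n(t)+\alpha_n(t)|\to0\quad\text{a.s.},\tag{2.1}$$

and (1.1) holds with the bridges of Theorem 1. If $h$ is bounded away from $0$ and $\infty$, then $\mathcal T_n$ may be replaced by $(0,1)$.

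The next result shows that these conditions cannot be weakened for any such marginal.

**THEOREM 3.** Assume $H_1$ and $H_2$. Let $b_k\downarrow0$ violate $M(\kappa)$, where $\kappa=\kappa_0$ or $\kappa_1$. There is a strictly stationary sequence with marginal $F$ and $\beta(k)\le b_k$ for all $k\ge1$, for which (2.1) is false and the following holds.

i) If $\sum b_k=\infty$, then $\rho_n(1/2)$ is not tight. Hence no identically distributed processes $B_n$ satisfy (1.1).

ii) If $\sum b_k<\infty$ and $\kappa\ge1$, then for every sequence of $\Gamma$-bridges, $\limsup_n\sup_{\mathcal T_n}|\rho_n+B_n|=\infty$ a.s.

iii) If $\sum b_k<\infty$ and $\kappa<0$, then for every sequence of $\Gamma$-bridges this upper limit is positive with positive probability.

The three cases are exhaustive. Thus each of (1.1) and (2.1) holds for all strictly stationary sequences with marginal $F$ and $\beta(k)\le b_k$ **if and only if** $M(\kappa_0)$ and $M(\kappa_1)$ hold.

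Fotopoulos, Cho and Ahn assume that $F$ is twice differentiable, $f$ is bounded away from zero and $f'$ is bounded. Then the support and $f$ are bounded, and $H_1,H_2$ hold with $\kappa_0=\kappa_1=0$. The exact replacement for their hypothesis $q>8$ is therefore $\sum\beta(k)<\infty$.

## 3. APPLICATIONS TO PREDICTION INTERVALS

The model-free intervals of Cho and Miller (1987) have the form $[F_n^{-1}(s),F_n^{-1}(s+\gamma)]$, with $s$ chosen from the data. Under the hypotheses of Theorem 1, the $F$-probability of such an interval is almost surely

$$\gamma+n^{-1/2}\{B_n(s)-B_n(s+\gamma)\}+o(n^{-1/2}),$$

uniformly in $0<s<s+\gamma<1$. Theorem 2 approximates the endpoints themselves, uniformly up to the extreme order statistics. For the endpoints the tails matter, as Table 1 shows. In particular, any given polynomial mixing rate is insufficient for gamma marginals of small enough shape.

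The model simulated by Fotopoulos, Cho and Ahn is now covered. It can be written $X_t=Y_t-\theta Y_{t-1}$, where $Y_t=\phi Y_{t-1}+\varepsilon_t$, $|\phi|<1$, and the innovations are standard Cauchy. Given $Y_0$, the variable $Y_k$ is Cauchy with center $\phi^kY_0$ and scale $(1-|\phi|^k)/(1-|\phi|)$. This law is within $C\{1\wedge|\phi|^k(1+|Y_0|)\}$ of the stationary law in total variation, so $\beta(k)$ decays geometrically. The marginal of $X_t$ is Cauchy, and Theorem 2 applies with $\kappa_0=\kappa_1=2$.

## 4. PROOFS

The argument has four parts.

i) We prove a maximal inequality with no logarithmic loss (Lemmas 1 and 2).

ii) We show that the normalized variance of a long block cannot exceed its limit by much (Lemma 3). A deficit of variance, however slowly it vanishes, can be filled with independent Gaussian noise that tends to zero almost surely. This gives Theorem 1.

iii) We control clusters and gaps among the extreme observations (Lemmas 4 and 5). This gives Theorem 2.

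iv) We construct sequences in which these clusters and gaps occur.

Until the proof of Theorem 3, assume $\sum\beta(k)<\infty$. We use four known tools.

*Coupling* (Berbee, 1979). Given $m$ blocks of the sequence at successive distances at least $g$, there are independent copies which coincide with all of them with probability at least $1-m\beta(g)$.

*Variances* (see Viennet, 1997). Consider the total variation measure of the law of $(U_0,U_k)$ minus Lebesgue measure, and let $d_k$ be the average of its two marginal densities. Then $0\le d_k\le2$, $\int d_k\le2\beta(k)$, and $|\operatorname{Cov}(\varphi(U_0),\varphi(U_k))|\le\int\varphi^2d_k$. For $1\le y\le\infty$, let $\nu_y$ have density $1+2\sum_{1\le k<y}d_k$. For a finite index set $T$ of diameter less than $y$,

$$\operatorname{Var}\sum_{i\in T}\varphi(U_i)\le \#T\int\varphi^2d\nu_y,\qquad \nu_y(I)\le4\sum_{0\le k<y}|I|\wedge\beta(k).\tag{4.1}$$

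Write $\nu=\nu_\infty$ and $K=\nu(0,1]$. A centered Gaussian process $B$ with covariance $\Gamma$ satisfies $E(B(t)-B(s))^2\le\nu(s,t]$. It therefore has a continuous version. Comparison with Brownian motion and Gaussian concentration give

$$P\Big(\sup_{s\le t\le s'}|B(t)-B(s)|>x\Big)\le C\exp\{-cx^2/\nu(s,s']\}.\tag{4.2}$$

*The inequality of Hoffmann-Jørgensen* (1974). For independent $\zeta_i$ and a seminorm $|\cdot|$, put $M=\max_{l\le l'}|\sum_{l<i\le l'}\zeta_i|$. For integers $r\ge1$,

$$P(M>r(x+x'))\le P(M>x)^r+P(\max_i|\zeta_i|>x').\tag{4.3}$$

To obtain this form, restart whenever a sum of consecutive terms since the last restart exceeds $x$. The probability of $r$ restarts is at most $P(M>x)^r$.

*Gaussian coupling* (Zaitsev, 1987; see Berthet and Mason, 2006). Let $T$ be a sum of independent centered vectors in $\mathbf R^D$, each of Euclidean norm at most $\lambda$. For each $x>0$, it can be coupled with a centered Gaussian vector $Y$ of the same covariance so that, with absolute constants,

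$$P(|T-Y|>x)\le CD^{5/2}\exp\{-cx/(D^{5/2}\lambda)\}.\tag{4.4}$$

We also need a regular majorant of $k\beta(k)$. With $\tau=1/100$, put

$$a(x)=x^{-\tau}+4\sum_{i\ge0}2^i\beta(2^i)\,(x2^{-i}\wedge2^i/x)^\tau,\qquad x\ge1.$$

Then

$$k\beta(k)\le a(k),\qquad a(x')\le a(x)\max(x/x',x'/x)^\tau,\qquad\int_1^\infty a(x)\frac{dx}x<\infty.\tag{4.5}$$

In particular $a(x)\to0$ and $\sum_ja(2^{j/2})<\infty$. For large $y$,

$$|I|\le a(y)^{-4}/y\quad\text{implies}\quad\nu_y(I)\le Ca(y)^{1/2}.\tag{4.6}$$

Indeed, in (4.1) the terms with $k\le ya(y)^5$ contribute $O(a(y))$. By (4.5), the others contribute $O(a(y)^{1-5\tau}\log(1/a(y)))$.

The first lemma uses chaining with truncation, in the manner of Ossiander (1987). We truncate by Lipschitz maps, which do not increase variances.

**LEMMA 1.** Let $\mu$ be a probability measure on $(0,1]$ with positive density, let $D=2^{k_0}\ge1$, and let $v\le K$. Let $Z_1,\dots,Z_m$ be independent positive random measures such that, for all intervals $I$,

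$$Z_i(0,1]\le D^{-1/2},\qquad EZ_i(I)\le\mu(I)/2,\qquad\sum_i\operatorname{Var}Z_i(I)\le v\mu(I).$$

Then

$$E\sup_{\mu(I)\le1/D}\Big|\sum_i(Z_i(I)-EZ_i(I))\Big|\le C(v/D)^{1/4}.$$

PROOF. At level $k$, divide $(0,1]$ into $2^k$ intervals of equal $\mu$-mass, and put $\lambda_k=2^{-k/2}$. Fix $t$. Let $I$ be its cell of level $k$, with left endpoint $s_k$. For one of the measures $Z$, put $R_k=Z(s_k,t]$ and $Y_k=R_k-R_{k+1}$. Thus $Y_k$ is either zero or the mass of the left child of $I$. We claim that

$$|R_k\wedge\lambda_k-R_{k+1}\wedge\lambda_{k+1}-Y_k\wedge\lambda_k|\le V(I):=\lambda_k\wedge(Z(I)-\lambda_{k+1})_+.\tag{4.7}$$

The expression inside the modulus is a difference of two numbers in $[0,\lambda_k]$. It also equals

$$\{(R_{k+1}-\lambda_{k+1})_++(Y_k-\lambda_k)_+\}-(R_k-\lambda_k)_+,$$

a difference of two numbers in $[0,(R_k-\lambda_{k+1})_+]$. This proves (4.7).

Since $\lambda_{k+1}-EZ_i(I)\ge\lambda_k/5$, the inequality $(x-z)_+\le x^2/(4z)$, $z>0$, gives $\sum_iEV_i(I)\le2v2^{-k/2}$.

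The variables $V_i(I)$ lie in $[0,\lambda_k]$ and have total variance at most $v2^{-k}$. The same is true of the truncated masses of the left child. Each of the two centered sums over $i$ thus has fourth moment at most $Cv4^{-k}$. Its maximum modulus over the $2^k$ cells has mean at most $C(v2^{-k})^{1/4}$.

Finally,

$$Z(s_{k_0},t]=\sum_{k\ge k_0}(R_k\wedge\lambda_k-R_{k+1}\wedge\lambda_{k+1}).$$

Center, sum over $i$, and apply the preceding bounds at each level. This proves the assertion for the intervals $(s_{k_0},t]$. Any interval of $\mu$-mass at most $1/D$ is a signed combination of at most three of these. ∎

Define

$$|x|_{y,D}=\sup\{|x(t)-x(s)|:\ s<t,\ \nu_y(s,t]\le\nu_y(0,1]/D\}.$$

If $x(0)=0$, then $\|x\|\le|x|_{y,1}$.

**LEMMA 2.** Fix an integer $r\ge1$ and $0<\varepsilon\le1$. There are $c,C$, depending only on $r,\varepsilon,K$, with the following properties.

a) If $n\le y^2$, $D$ is a power of 2 and $p=\lfloor cyD^{-1/2}\rfloor\ge1$, then

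$$P\Big(\max_{0\le l\le l'\le n}|S_{l'}-S_l|_{y,D}>\varepsilon y\Big)\le C\Big(\frac n{Dy^2}\Big)^r+\frac np\beta(p).$$

b) If $p=\lfloor cy\rfloor\ge1$, then for all $n$ and $u$,

$$P(|S_n(u)|>\varepsilon y)\le C\Big(\frac{n\nu_y(0,u]}{y^2}\Big)^r+\frac np\beta(p).$$

PROOF. Take $c\le\varepsilon/(32rK)$ and cut the sample into blocks of length $p$. Incomplete blocks contribute at most $2p$ to any increment. Replace the odd blocks, and separately the even blocks, by independent copies. The total cost in probability is at most $(n/p)\beta(p)$.

For either family, apply Lemma 1 to the counting measures of the blocks divided by $y$, with $\mu=\nu_y/\nu_y(0,1]$ and $v=Kn/y^2$. By Doob's inequality, the corresponding maximum $M$ of centered block sums satisfies

$$P(M>\varepsilon y/(32r))\le C(n/(Dy^2))^{1/4}.$$

Now (4.3), with $4r$ for $r$ and $x'=p$, gives $P(M>\varepsilon y/4)\le C(n/(Dy^2))^r$. This proves a). For b), use (4.1) and Kolmogorov's inequality in place of Lemma 1. ∎

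For bounded $\varphi$, let $\sigma_n(\varphi)^2=n^{-1}\operatorname{Var}\sum_{i\le n}\varphi(U_i)$ and $\sigma(\varphi)=\lim\sigma_n(\varphi)$. The convergence is uniform over $\|\varphi\|\le1$. Put

$$e(n)=\sup_{\|\varphi\|\le1}(\sigma_n(\varphi)-\sigma(\varphi))_+.$$

**LEMMA 3.** $\displaystyle\int_1^\infty e(\lfloor x\rfloor)^{10}\,\frac{dx}x<\infty.$

PROOF. Let $\|\varphi\|\le1$, let $n$ be large, and put $g=\lceil na(n)^{1/2}\rceil$. Divide $1,\dots,n^2$ into $n$ blocks of length $n$, and delete the last $g$ indices of each. Let $T$ be the centered sum of $\varphi(U_i)$ over the retained indices. Let $T^*$ be its coupled version with independent blocks. By (4.5),

$$P(T\ne T^*)\le n\beta(g)\le a(n)^{2/5}.$$

The summands of $T^*$ are bounded by $2n$ and have total variance at most $Kn^2$. Hence $\|T^*\|_4\le Cn$, and Hölder's inequality gives

$$\|T\|_2\ge\|T^*1\{T=T^*\}\|_2\ge\|T^*\|_2-Cna(n)^{1/10}.$$

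By (4.1), $n\sigma_{n^2}\ge\|T\|_2-(Kng)^{1/2}$ and $\|T^*\|_2\ge n\sigma_n-(Kng)^{1/2}$. Therefore $\sigma_{n^2}\ge\sigma_n-Ca(n)^{1/10}$.

For $n=\lfloor x\rfloor$, (4.1) also gives $|\sigma_{\lfloor x^2\rfloor}-\sigma_{n^2}|\le Cn^{-1/2}$. Thus, for large $x$,

$$e(\lfloor x\rfloor)\le e(\lfloor x^2\rfloor)+Ca(x)^{1/10}.$$

Since $e(n)\to0$, iteration yields $e(\lfloor x\rfloor)\le C\sum_{i\ge0}a(x^{2^i})^{1/10}$. The $i$th term has norm $O(2^{-i/10})$ in $L^{10}(dx/x)$, and Minkowski's inequality finishes the proof. ∎

The next two lemmas concern the left tail. Put $\Lambda(z)=\log z$ if $\kappa=1$, and $\Lambda(z)=z^{\kappa-1}$ if $\kappa>1$.

**LEMMA 4.** Let $\kappa\ge1$, and let $(\beta(k))$ satisfy $M(\kappa)$. With probability one, along any sequence $n\to\infty$ with $t_n\ge1/(n+1)$, $n^{1/2}t_n\to0$ and $E_n^{-1}(t_n)<t_n/2$,

$$n^{1/2}t_n\,\Lambda\big(t_n/E_n^{-1}(t_n)\big)\to0.$$

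PROOF. Suppose the last expression exceeds $\varepsilon$. Choose powers of two $N,k$ with $N/2<n\le N$ and $k\le\lceil nt_n\rceil<2k$. Put $z=N/k^2$. Then $z\to\infty$, $n^{1/2}t_n\le3z^{-1/2}$ and $t_n\le4k/N$. Consequently

$$E_n^{-1}(t_n)\le u:=k\pi(z)/N,\qquad\text{where }\ \pi(z)=4/\Lambda^{-1}(\varepsilon z^{1/2}/3).$$

So the event $\mathcal E_{k,z}=\{NE_N(u)\ge k\}$ occurs. It suffices to show that $\sum P(\mathcal E_{k,z})<\infty$ over powers of two $k\ge1$ and $z\ge z_0$, where $z_0\ge1$ and $\pi(z_0)\le1/2$.

Markov's inequality gives $P(\mathcal E_{k,z})\le\pi(z)$. This is summable in $z$, so we may take $k$ large. Since $u\le1/k$, (4.1) and (4.6) give

$$N\nu_k(0,u]/k^2\le C\{\pi(z)\wedge za(k)^{1/2}\}.$$

On $\mathcal E_{k,z}$ we have $S_N(u)\ge k/2$. Combining Lemma 2b) with the Markov bound,

$$P(\mathcal E_{k,z})\le C\{\pi(z)\wedge za(k)^{1/2}\}^r+C\{\pi(z)\wedge zx_k\},\qquad x_k=k\beta(\lfloor ck\rfloor).$$

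Here $\pi(z)=Cz^{-1/(2\kappa-2)}$ if $\kappa>1$, and $\pi(z)=4\exp(-\varepsilon z^{1/2}/3)$ if $\kappa=1$.

Split the sum over $z$ of the first term at $z=a(k)^{-1/4}$. For $r$ large enough, it is $O(a(k))$. Split the sum of the second term at $z=x_k^{-(2\kappa-2)/(2\kappa-1)}$ if $\kappa>1$, and at $z=C\log^2(e+1/x_k)$ if $\kappa=1$. It is $O(\psi_\kappa(x_k))$. Both bounds are summable over powers of two $k$. ∎

**LEMMA 5.** Let $\kappa<0$, $q=1-2\kappa$, and let $(\beta(k))$ satisfy $M(\kappa)$. For every $\varepsilon>0$, almost surely for all large $n$,

$$E_n(u-)\ge u/64\qquad\text{whenever }\ \varepsilon n^{-q/(q+1)}\le u\le1.$$

PROOF. Call a family of nonnegative numbers $x_i$ *small* if $\sum\exp(-c/x_i)<\infty$ for every $c>0$. A small family is bounded. It follows that, for $\eta>0$, the doubly indexed family $(2^{-\eta l}x_i)_{i,\,l\ge0}$ is also small. By hypothesis, $\theta_i=2^i\beta(2^i)^{1/q}$ is small.

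Put

$$\ell(v)=\#\{k\ge0:\beta(k)>v\},\qquad \Phi(u)=\int_0^u\ell(v)\,dv=\sum_{k\ge0}u\wedge\beta(k),$$

and $\vartheta_m=2^{-m/q}\ell(2^{-m})$. If $2^i<\ell(2^{-m})\le2^{i+1}$ with $i\ge0$, then $\vartheta_m\le2^{1-l/q}\theta_i$, where $l=\lfloor\log_2(2^m\beta(2^i))\rfloor\ge0$. The pair $(i,l)$ determines $m$. For the remaining $m$, $\vartheta_m\le2^{-m/q}$. Hence $(\vartheta_m)$ is small. With $\eta=(1-1/q)/2$,

$$2^{m(1-1/q)}\Phi(2^{-m})\le\sum_{l\ge1}2^{-2\eta l}\vartheta_{m+l}\le C\max_{l\ge1}2^{-\eta l}\vartheta_{m+l}.\tag{4.8}$$

So the left side of (4.8) is small too.

Let $N=2^j\le n<2N$. Let $u_j$ be the largest number $2^{-m}$ not exceeding $(\varepsilon/2)(2N)^{-q/(q+1)}$. Each value of $u_j$ occurs at most twice. Put

$$r_j=\lfloor j\wedge 2^{-11}Nu_j^2/\Phi(u_j)\rfloor.$$

Since $Nu_j^2\ge cu_j^{1-1/q}$, (4.8) shows that $\sum2^{-r_j}<\infty$.

Choose in $1,\dots,N$ a family of $r_j$ blocks of length $p=\lfloor N/(2r_j)\rfloor$, separated by gaps of length $p$. Call a block good if, for every $u=2^{-m}\in[u_j,1]$, at least $pu/2$ of its observations are at most $u$. The function $\Phi(u)/u$ is nonincreasing. By (4.1) and Chebyshev's inequality, a block is therefore bad with probability at most $32\Phi(u_j)/(pu_j^2)\le1/16$.

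By coupling, at least half the blocks are good, except with probability at most $2^{-r_j}+r_j\beta(p)$. This is summable in $j$. When half are good, $E_n(u)\ge u/32$ at all these dyadic points. Monotonicity gives the assertion. ∎

PROOF OF THEOREM 1. Consider $N/2<n\le N=2^j$ with $j$ large. Put $y=N^{1/2}$ and $\delta=a(y)\ge N^{-1/200}$. By Lemma 3 we can choose $L=L_j=\lfloor x_j\rfloor$, with $N^{0.9}\le x_j\le(2N)^{0.9}$, so that $\sum_je(L_j)^{10}<\infty$. Let $D=D_j$ be the largest power of two with

$$D^{-100}\ge\delta+e(L)^{10}+j^{-2}.$$

Then $\sum_jD_j^{-100}<\infty$. Call events indexed by $j$ *negligible* if their probabilities are $O(D^{-100})$. Almost surely only finitely many of them occur. Fix $0<\varepsilon\le1$; none of the couplings below depends on it.

*Step 1: Blocks.* Divide time into periods of length $L+g$, where $g=\lfloor N^{0.2}\rfloor$. Put $m_n=\lfloor n/(L+g)\rfloor$ and $m=m_N=O(N^{0.1})$. Couple the centered empirical sums over the first $L$ indices of these $m$ periods with independent copies $\zeta_1,\dots,\zeta_m$ of $S_L$. The failure probability is $O(N^{-0.1})$, which is negligible. The omitted indices number $O(N^{0.3})=o(y)$.

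Apply Lemma 2a), with $r=2$ and the seminorm $|\cdot|_{y,1}$, to each of the first $m+1$ periods. The probabilities that an increment within a period exceeds $\varepsilon y$ have sum $O(N^{-0.1}+\delta)$. In particular,

$$mP(|\zeta_1|_{y,1}>\varepsilon y)\le C\delta.\tag{4.9}$$

The same lemma at the level $y'=\delta^{1/5}y$ gives

$$mP(\|\zeta_1\|>y')\le CN^{-0.1}\delta^{-4/5}+C\delta^{3/5-\tau/5}\le C\delta^{1/2}.\tag{4.10}$$

Thus, outside a negligible event, at most one $\|\zeta_i\|$ exceeds $y'$, and none exceeds $\varepsilon y$.

Put $\bar\zeta_i=\zeta_i1\{\|\zeta_i\|\le y'\}$. By (4.1), (4.10) and the Cauchy–Schwarz inequality, $m\|E\bar\zeta_1\|\le Cy\delta^{1/4}$. Hence

$$\|\alpha_n-T_n\|\to0\quad\text{a.s.},\qquad T_n=n^{-1/2}\sum_{i\le m_n}(\bar\zeta_i-E\bar\zeta_i).\tag{4.11}$$

*Step 2: Oscillations.* Lemma 2a) with $r=1$ gives

$$P\Big(\max_{l\le l'\le N}|S_{l'}-S_l|_{y,D}>\varepsilon y\Big)\le C/D+CD^2\delta\le C/D.$$

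By Step 1, the same bound holds at level $2\varepsilon y$ for sums of consecutive $\zeta_i$. Apply (4.3) with $r=100$ and use (4.9). It follows that the maximum of these sums exceeds $300\varepsilon y$ only on a negligible event. Returning to $S_n$ by Step 1, we obtain

$$|\alpha_n|_{y,D}\to0\quad\text{a.s.}\tag{4.12}$$

Next apply Lemma 2a), with $r=101$ and the seminorm $|\cdot|_{y,1}$, to each of the $D$ consecutive stretches of length $N/D$. The total probability is $O(D^{-100}+\delta)$. So, if $n'$ is the least multiple of $N/D$ with $n'\ge n$,

$$\|S_{n'}-S_n\|/y\to0\quad\text{a.s.}\tag{4.13}$$

*Step 3: Gaussian vectors.* For now let $n$ be a multiple of $N/D$. There are at most $D$ such $n$ for each $j$. Restrict all processes to the grid $t_1<\dots<t_D$ defined by $\nu(0,t_k]=Kk/D$. These grids are nested as $D$ increases. Let $\Sigma_n$ and $\Gamma_D$ be the covariance matrices on the grid of $T_n$ and of a $\Gamma$-bridge.

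The summands of $T_n$ have Euclidean norm at most $CD^{1/2}\delta^{1/5}\le CD^{-19}$. By (4.4) with $x=1/D$, there are $Y_n\sim N(0,\Sigma_n)$ such that, on the grid,

$$\|T_n-Y_n\|\to0\quad\text{a.s.}\tag{4.14}$$

As in Major (1979), these Gaussian vectors have truncated covariances. It remains to restore $\Gamma$.

*Step 4: Filling the deficit.* For $v\in\mathbf R^D$, the function $\varphi=\sum_kv_k1_{[0,t_k]}$ has $\|\varphi\|^2\le D|v|^2$. Hence, for large $j$,

$$v'\Sigma_nv\le\sigma_L(\varphi)^2\le v'\Gamma_Dv+Ce(L)D|v|^2\le v'\Gamma_Dv+|v|^2/D.$$

We may therefore take $\xi_n\sim N(0,\Gamma_D+D^{-1}\mathrm{Id}-\Sigma_n)$. We claim that $\|\xi_n\|\to0$ in probability.

Fix a grid point $t$. By the central limit theorem for bounded stationary sequences with summable mixing coefficients (Ibragimov and Linnik, 1971, Theorem 18.5.4), $L^{-1/2}\zeta_1(t)$ tends in law to $N(0,\Gamma(t,t))$. By (4.10) and the Cauchy–Schwarz inequality, so does $L^{-1/2}(\bar\zeta_1(t)-E\bar\zeta_1(t))$. Since $m_nL/n\to1$, Fatou's lemma gives $\liminf\Sigma_n(t,t)\ge\Gamma(t,t)$. Thus $\operatorname{Var}\xi_n(t)\to0$.

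Now fix a coarse grid. By Anderson's inequality, the largest oscillation of $\xi_n$ within its cells is stochastically at most that of $B+D^{-1/2}\eta$. Here $B$ is a $\Gamma$-bridge and $\eta$ is an independent standard normal vector. Since $B$ is continuous and $D^{-1/2}\|\eta\|\to0$ in probability, the claim follows.

Construct the sequence $(\xi_n)$ independently of everything so far, generating all the norms $\|\xi_n\|$ by quantile transforms of a single uniform variable. Then $\|\xi_n\|\to0$ *almost surely*. Also $Y_n+\xi_n\sim N(0,\Gamma_D+D^{-1}\mathrm{Id})$. After a further enlargement of the space, we can write

$$Y_n+\xi_n=B_n+D^{-1/2}\eta_n\quad\text{on the grid},$$

where $B_n$ is a $\Gamma$-bridge and $\eta_n$ is standard normal.

By (4.2) and a union bound, outside a negligible event the following hold for all these $n$:

- $D^{-1/2}\|\eta_n\|\le\varepsilon$;
- $B_n$ oscillates by at most $\varepsilon$ on each grid cell;
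- $\|B_n\|\le D^{1/2}$.

On each cell, $\alpha_n$ oscillates by at most $\lceil K\rceil|\alpha_n|_{y,D}$. So (4.11), (4.12) and (4.14) give $\|\alpha_n-B_n\|\to0$ a.s. along these $n$.

*Step 5: Conclusion.* For other $n$, set $B_n=B_{n'}$. By (4.13),

$$\|\alpha_n-\alpha_{n'}\|\le o(1)+C\|\alpha_{n'}\|/D\to0.$$

At most $D\le j$ distinct bridges are used for each $j$, so (4.2) gives $\|B_n\|=O((\log j)^{1/2})$ a.s. Using (4.6) and (4.12), we also have, almost surely,

$$\|\alpha_n\|\le1/\delta\ \text{ eventually},\qquad\sup_{|t-s|\le\delta^{-4}/y}|\alpha_n(t)-\alpha_n(s)|\to0.\tag{4.15}$$

Finally, $u=E_n^{-1}(t)$ satisfies

$$E_n(u-)\le t\le E_n(u).\tag{4.16}$$

Thus $A_n(t)$ lies between $-\alpha_n(u)$ and $-\alpha_n(u-)$. It follows that $\|A_n\|\le\|\alpha_n\|$ and, by (4.15), that $\|A_n+\alpha_n\|\to0$ a.s. ∎

PROOF OF THEOREM 2. It suffices to show that $\rho_n-A_n\to0$ uniformly on $\mathcal T_n$. We treat $t\le1/2$ and write $\kappa=\kappa_0$. The other half follows by reflection, since the only property of the sample quantile used here or in Lemma 4 is (4.16). With $u=E_n^{-1}(t)$,

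$$\rho_n(t)=n^{1/2}\int_t^u\frac{h(t)}{h(s)}\,ds.\tag{4.17}$$

Keep $y$ and $\delta$ as above. If $t\ge\delta^{-3}/y$, then $|u-t|/t\le C\delta^2$ by (4.15). Condition $H_1$ gives

$$|\rho_n(t)-A_n(t)|\le C\delta^2|A_n(t)|\le C\delta.$$

On $t\le\delta^{-3}/y$, both $\alpha_n$ and $A_n$ tend to zero uniformly, by (4.15). We must show that $\rho_n$ does too. If $h$ is bounded away from $0$ and $\infty$, this is immediate from (4.17), for all $t>0$ in this range.

In general, let $t\ge1/(n+1)$. The Borel–Cantelli lemma gives $\min_{i\le n}U_i\ge n^{-3}$ eventually. So $t,u\in[n^{-3},n^{-1/3}]$, and $H_2$ applies throughout (4.17). There are three cases.

If $t/2\le u\le64t$, or if $u>64t$ and $\kappa\ge0$, then $|\rho_n(t)|\le C|A_n(t)|$.

If $u<t/2$, then $n^{1/2}t\le2|A_n(t)|\to0$. For $\kappa<1$ we have $|\rho_n(t)|\le Cn^{1/2}t$. For $\kappa\ge1$ we have $|\rho_n(t)|\le Cn^{1/2}t\Lambda(t/u)$, and Lemma 4 applies.

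If $u>64t$ and $\kappa<0$, then (4.16) and Lemma 5 give $u=o(n^{-q/(q+1)})$ uniformly. Therefore

$$|\rho_n(t)|\le Cn^{1/2}t^\kappa u^{1-\kappa}\le C(n^{q/(q+1)}u)^{1-\kappa}\to0.\qquad∎$$

PROOF OF THEOREM 3. We may decrease $(b_k)$, provided the relevant series still diverges. In case i), we arrange that $kb_k\to0$ by multiplying $b_k\wedge k^{-1}$ by a sequence that decreases to zero slowly enough. In case iii), we replace $b_k$ by $b_k\wedge k^{-q}$.

*The construction.* Put $w_0=\infty$ and $w_i=b_{2^i}/2$ for $i\ge1$. Let $k(v)=2^i$ for $w_{i+1}\le v<w_i$. Take a Poisson process of points $(s,v)\in\mathbf Z\times(0,\infty)$, with intensity $dv/k(v)$ for each $s$. Give the points independent fair signs. The point $(s,v)$ has *level* $v$ and *covers* the times $s,\dots,s+k(v)-1$.

The levels of the points covering a given time $l$ form a Poisson process of unit rate. Their minimum $W_l$ is therefore standard exponential. Put $U_l=(1-e^{-W_l})/2$ if the minimizing point has negative sign, and $U_l=1-(1-e^{-W_l})/2$ otherwise. Then $X_l=F^{-1}(U_l)$ is stationary and ergodic, with marginal $F$. The construction is symmetric, so we may suppose $\kappa=\kappa_0$.

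The past $(X_j)_{j\le0}$ depends only on the points with $s\le0$. Deleting these points leaves $(X_j)_{j\ge l}$ unchanged, unless one of them covers $l$. That event has probability at most $|\{v:k(v)>l\}|\le b_l/2$. The modified future is independent of the past, so $\beta(l)\le b_l$.

*Early clusters.* Let $\psi(x)=x$ in case i), and $\psi=\psi_\kappa$ in case ii). Then $a_i=2^iw_i\to0$ and $\sum\psi(a_i)=\infty$. The series still diverges over the indices with

$$w_{i+1}\le3w_i/4,\qquad a_i\ge2^{-i/2}.\tag{4.18}$$

Indeed, where the first inequality fails, $a_{i+1}>3a_i/2$. Such indices form finite runs along which $\psi(a_i)$ grows geometrically, so each run is dominated by the index following it. The indices violating the second inequality contribute a finite sum.

Fix $0<\varepsilon<1$. For large $i$ satisfying (4.18), put

$$k=2^i,\quad w=w_i,\quad\pi=\varepsilon\psi(a_i),\quad w'=w\pi^{-1/2},\quad M=k\pi^{1/4}.$$

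Choose an integer $n=n_i\in[\pi k/w,2\pi k/w]$. Note that $n\ge\varepsilon k^2$ and $M\to\infty$.

Let $\mathcal A_i$ be the event that there is a point of negative sign with $1\le s\le n/2$ and $3w/4\le v<w$. These events are independent, and $P(\mathcal A_i)\asymp\pi$. Let $\mathcal C_i$ be the event that there is such a point after whose removal more than $M$ of $W_1,\dots,W_n$ are at most $w'$. The Mecke formula for Poisson processes and Markov's inequality give

$$P(\mathcal C_i)\le C\pi\,nw'/M=o(\pi).$$

On $\mathcal A_i\setminus\mathcal C_i$,

$$\begin{gathered}\text{at least }k-M\text{ of }U_1,\dots,U_n\text{ share one value in }[w/4,w],\\ \text{and at most }k+M\text{ of them are }\le w'/4.\end{gathered}\tag{4.19}$$

Let $\mathcal C_i'$ be any events of probability $o(P(\mathcal A_i))$. Then

$$P(\mathcal A_i\setminus(\mathcal C_i\cup\mathcal C_i')\text{ infinitely often})=1.\tag{4.20}$$

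To see this, fix $R$ and take an arbitrarily remote finite set of indices with $R\le\sum P(\mathcal A_i)\le R+1$. One of its events $\mathcal A_i$ occurs with probability at least $1-e^{-R}$. The probability that one of its exceptional events occurs tends to zero. Now let $R\to\infty$.

*Case i).* Here $n\asymp\varepsilon k^2$ and $nw\to\infty$. By (4.19) and (4.20), $\alpha_n$ infinitely often has an upward jump of size at least $c\varepsilon^{-1/2}$ inside $\mathcal T_n$. All jumps of $\rho_n$ are upward as well, so (2.1) fails.

Given the unsigned points, $2S_n(1/2)$ is a weighted sum of independent signs, with variance $\#\{(l,l')\in[1,n]^2:W_l=W_{l'}\}$. By the Mecke formula,

$$\sum_{l\in\mathbf Z}P(W_0=W_l)\ge\int_0^\infty\sum_l\frac{(k(v)-|l|)_+}{k(v)}e^{-2v}dv=\int_0^\infty k(v)e^{-2v}dv=\infty.$$

By the ergodic theorem, the conditional variance divided by $n$ tends to infinity a.s. The Paley–Zygmund inequality then shows that $\alpha_n(1/2)$ is not tight.

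If $|A_n(1/2)|\le x$, then $|S_n(1/2)|$ is at most the number of $U_l$, $1\le l\le n$, within $xn^{-1/2}$ of $1/2$. This number has mean at most $2xn^{1/2}$. Hence $A_n(1/2)$ is not tight. Since $F$ is differentiable at its median, neither is $\rho_n(1/2)$.

*Case ii).* Put $s=(k-M)/n$ and $t=(k+2M)/n$. As $n$ runs through its permitted range, we obtain at least $c\pi^{-1/4}$ disjoint intervals $(s,t]$. We can therefore choose $n_i$ so that $\nu(s,t]\le C\pi^{1/4}$.

By $H_1$, $\lambda=h(t)/h(s)=1+O(\pi^{1/4})$. For any $\Gamma$-bridge, $B_n(t)-\lambda B_n(s)$ is thus centered normal with variance $O(\pi^{1/4})$. The event $\mathcal C_i'$ that its modulus exceeds 1 has probability $o(\pi)$.

On the other hand, (4.19) gives $E_n^{-1}(s)\le w$ and $E_n^{-1}(t)\ge w'/4$. Also $t\asymp w/\pi$, and (4.18) gives $t^2\le w\le w'/4\le t$ for large $i$. By $H_2$,

$$\begin{aligned}\rho_n(t)-\lambda\rho_n(s)&\ge n^{1/2}\Big\{\int_w^{w'/4}\frac{h(t)}{h(u)}du-C(t-s)\Big\}\\&\ge cn^{1/2}t\,\Lambda(1/\pi)\ \ge\ c(a_i/\pi)^{1/2}\Lambda(1/\pi)\ \ge\ c\varepsilon^{-1/2}\end{aligned}$$

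for large $i$, with $c$ independent of $\varepsilon$. By (4.20), almost surely,

$$\limsup_n\sup_{\mathcal T_n}|\rho_n+B_n|\ge(c\varepsilon^{-1/2}-1)/3.$$

Letting $\varepsilon\downarrow0$ proves ii).

*Case iii).* Put $\theta_i=2^iw_i^{1/q}\le1$ for $i\ge1$. For some $0<\varepsilon<1$, $\sum\exp(-2\varepsilon/\theta_i)=\infty$. Let $n_i=\lceil\varepsilon w_i^{-1-1/q}\rceil$. Let $\mathcal A_i$ now be the event that no point of level below $w_i$ covers any of $1,\dots,n_i$.

The excluded region has Poisson mean at most $w_i+(n_i-1)w_i2^{-i}\le1+\varepsilon/\theta_i$. Since $\theta\ge\varepsilon e^{-\varepsilon/\theta}$, it follows that $\sum\theta_iP(\mathcal A_i)=\infty$.

For $j\ge i$, the intersection of the two excluded regions has mean at most $1+2^{i-j}/\theta_i$. Thus

$$P(\mathcal A_i\cap\mathcal A_j)\le e^2P(\mathcal A_i)P(\mathcal A_j)\qquad\text{if }\ 2^{j-i}\theta_i\ge1.$$

The remaining $j\ge i$ have $\sum\theta_j\le2$, because $\theta_j\le2^{j-i}\theta_i$. Therefore $Z_m=\sum_{i\le m}\theta_i1_{\mathcal A_i}$ satisfies

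$$EZ_m\to\infty,\qquad EZ_m^2\le e^2(EZ_m)^2+4EZ_m.$$

By the Paley–Zygmund inequality, infinitely many $\mathcal A_i$ occur with positive probability.

On $\mathcal A_i$, with $n=n_i$ large, we have $E_n^{-1}(1/n)\ge w_i/4$. By (4.17) and $H_2$,

$$\rho_n(1/n)\ge cn^{1/2-\kappa}w_i^{1-\kappa}\ge c\varepsilon^{q/2}.$$

But (4.1) gives $\operatorname{Var}B_n(1/n)\le Cn^{-1+1/q}$. So $B_n(1/n)\to0$ a.s., whatever the coupling. This proves iii).

In cases ii) and iii), (2.1) is false, since together with Theorem 1 it would imply (1.1). ∎

## Table 1

Exact Thresholds for (1.1) and (2.1)

| Marginal | $(\kappa_0,\kappa_1)$ | Bound $b_k$ for large $k$ | Sufficient exactly when |
|---|---|---|---|
| Uniform | $(0,0)$ | $k^{-1}(\log k)^{-1}(\log\log k)^{-p}$ | $p>1$ |
| Exponential | $(0,1)$ | $k^{-1}(\log k)^{-1}(\log\log k)^{-p}$ | $p>3$ |
| Normal | $(1,1)$ | $k^{-1}(\log k)^{-1}(\log\log k)^{-p}$ | $p>3$ |
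| Student, $d$ degrees of freedom | $(1+1/d,\,1+1/d)$ | $k^{-1}(\log k)^{-p}$ | $p>1+2/d$ |
| Cauchy | $(2,2)$ | $k^{-1}(\log k)^{-p}$ | $p>3$ |
| Gamma, shape $s<1$ | $(1-1/s,\,1)$ | $k^{1-2/s}(\log\log k)^{-p}$ | $p>2/s-1$ |
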